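# Exact Asymptotics and Optimal Weights for the H-Weighted Nearest Correlation Matrix Problem with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The H-weighted nearest correlation matrix problem can be solved efficiently, but little is known about what the weight H does to the solution or how it should be chosen. We answer both questions for a random model of large order $n$. The target correlation matrix is asymptotically orthogonally invariant with bounded spectrum, apart from a semidefinite term of rank $o(n)$. Its entries are observed with independent centered errors of order $n^{-1/2}$, large enough to destroy semidefiniteness in the limit. The weights are i.i.d., are bounded away from zero and infinity, and may depend on the error variances. We prove that the mean squared error, the spectrum and the relative rank of the solution converge to those of the equally weighted problem at an effective noise level, which is the unique root of a scalar equation. When the scaled variances $v_{ij}$ are bounded away from zero and infinity, we minimize the limiting error over all such entrywise weighting rules. The optimum is $H_{ij}^{-2}\propto(v_{ij}-\theta)_+$ with $\theta>0$, where an infinite weight is understood as a limit. Hence inverse-variance weights are strictly suboptimal in this model unless all variances are equal.

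**AMS subject classifications.** 90C22, 60B20, 62H12, 46L54

## 1 Introduction

Qi and Sun [12] developed an augmented Lagrangian method for the following problem of Higham [7]:

$$\begin{array}{ll}\min & \frac12\|H\circ(X-G)\|^2\\ \text{s.t.} & X_{ii}=1,\quad i=1,\dots,n,\\ & X\succeq0.\end{array}\tag{1}$$

Here $G$ and $H$ are symmetric, $H$ has positive entries, $\circ$ is the Hadamard product and $\|\cdot\|$ is the Frobenius norm. We denote the unique solution by $\overline X$. The difficulty emphasized in [12] is that the objective acts on entries while the cone constraint acts on eigenvalues, and no formula for the weighted projection is available.

In the experiments of [12], $G$ is a correlation matrix perturbed by independent noise, and $H$ is drawn at random. In Example 4.2 there, the noise has standard deviation $\sigma/\sqrt n$ with $\sigma$ between about $0.03$ and $2.2$. This is the scale at which the noise and the target have comparable spectra. The purpose of the repair is to recover the unperturbed matrix, which suggests a question: how close to that matrix is $\overline X$, and which $H$ brings it closest?

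If the feasible set were an affine space, Aitken's theorem [2] would give the answer: take $H_{ij}^2$ to be the inverse variance of $G_{ij}$. We show that the answer for (1) is different. We work in the random model of Assumptions 2.1 and 2.2, with noise above an explicit level below which the weights have no asymptotic effect. Two results are proved.

First, although $\overline X$ has no known formula, its limit has one. The error, the spectrum and the relative rank of $\overline X$ converge to those of an equally weighted problem with another noise level. That level solves the scalar equation $\Phi_w(t)=0$ of Section 2.3 (Theorem 4.3).

Second, suppose that $G_{ij}$ has error variance $v_{ij}/n$, with $v_{ij}$ in a compact subset of $(0,\infty)$. Among all entrywise weighting rules, the infimum of the limiting error corresponds to

$$H_{ij}^2\ \propto\ \frac1{(v_{ij}-\theta)_+},\qquad \theta>0\tag{2}$$

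(Theorem 5.1). Accurate entries thus deserve more trust than inverse variances give them. Entries with $v_{ij}\le\theta$, although noisy, should receive unbounded weight. Example 5.2 shows that such entries do occur.

The closest work on the output of the repair concerns equal weights. Hansen [5] obtains rates for the nearest correlation matrix under entrywise errors. Scholten and Blume-Kohout [14] analyze the projection of a noisy density matrix by truncating a semicircle. Hong, Fessler and Balzano [8] found that inverse-variance weights are suboptimal in a different problem, principal component analysis with a fixed number of components and one weight per sample. Their optimal weights are $1/(v(v+\mathrm{const}))$ and are always finite.

Our proof draws on two earlier ideas. The first is to remove the linear part of a denoiser, as in orthogonal and vector approximate message passing [10, 13]. This device was applied to convex regression in [4]. He et al. [6] alternate entrywise and spectral denoisers in this way, and derive the state evolution under a Gaussian equivalence conjecture. The second is the expansion in graph matrices [1, 9]. Potechin and Xu [11] showed that iteratively corrected graph matrices satisfy a form of free independence, and used this to determine the Lovász number of $G(n,\frac12)$. Section 3 is a mean-square calculus in the same spirit, and we prove all that we need of it. To our knowledge, neither the limit of (1) with unequal weights nor the rule (2) has appeared before.

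Section 2 introduces the model and the scalar equation. Section 3 represents Hadamard products and spectral functions in one Hilbert space. In Section 4 we solve the optimality conditions in that space and prove the limit theorem. Section 5 finds the optimal weights, and Section 6 concludes.

## 2 Mathematical Properties of the Limiting Problem

### 2.1 The Model

For $n\times n$ matrices put $\langle A,A'\rangle=n^{-1}\operatorname{tr}(A^TA')$ and $|A|^2=\langle A,A\rangle$. For a sequence of random matrices, whose index $n$ we suppress, put
$$[\![A]\!]=\limsup_{n\to\infty}\,(\mathbb E|A|^2)^{1/2}.$$
We write $A\equiv A'$ if $[\![A-A']\!]=0$. The diagonal part of $A$ is $\operatorname{Diag}A$.

**Assumption 2.1** *The target is a correlation matrix $C=L+B$, where $L,B\succeq0$, the rank of $L$ is at most a deterministic $o(n)$, and $B\equiv O\Lambda O^T$. Here $O$ is a Haar orthogonal matrix. The matrices $\Lambda$ are deterministic, diagonal, nonnegative and uniformly bounded, and their spectral distributions converge to a law $\nu$ with mean $\mu>0$.*

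The eigenvalues of $L$ may be of order $n$, so a market factor is allowed. The choice $C=I$ is also allowed.

**Assumption 2.2** *The pairs $(\omega_{ij},\varepsilon_{ij})$, $i<j$, are i.i.d. copies of a pair $(\omega,\varepsilon)$ and are independent of $O$. They satisfy $\mathbb E[\varepsilon\mid\omega]=0$ and $0<\sigma^2:=\mathbb E\varepsilon^2<\infty$. The data matrix is $G=C+N$, where $N$ is symmetric with zero diagonal and $N_{ij}=\varepsilon_{ij}/\sqrt n$.*

The variable $\omega_{ij}$ is what the user knows about the quality of $G_{ij}$. Put $v=\mathbb E[\varepsilon^2\mid\omega]$. A *rule* is a measurable function $w=w(\omega)$ with values in some interval $[w_-,w_+]\subset(0,\infty)$. It defines $H_{ij}^2=w(\omega_{ij})$ for $i\ne j$. The diagonal of $H$ plays no role.

For a function $f$ of $\omega$, we write $f\circ A$ for the Hadamard product of $A$ with the symmetric matrix that has zero diagonal and off-diagonal entries $f(\omega_{ij})$. For bounded $f$ this operation respects $\equiv$.

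### 2.2 The Limiting Projection

Consider a von Neumann algebra with a faithful normal tracial state $\tau$, and with inner product $\langle x,y\rangle=\tau(x^*y)$ and norm $\|\cdot\|_2$. Let $c\succeq0$ have law $\nu$, and let $s$ be semicircular of variance one and free from $c$. For $t>0$ put
$$y_t=c+ts,\qquad x_t=(y_t-a_t)_+,\qquad z_t=(a_t-y_t)_+,$$
where $a_t$ is the unique real number with $\tau(x_t)=\mu$. The law of $y_t$ has no atoms [3]. Since $y_t-x_t=a_t-z_t$, we have $a_t=\tau(z_t)$ and
$$\langle y_t-x_t,\;x-x_t\rangle=-\tau(z_tx)\le0\qquad\text{whenever }x\succeq0,\ \tau(x)=\mu.\tag{3}$$
Thus $x_t$ is the projection of $y_t$ onto $\{x\succeq0:\tau(x)=\mu\}$. Define
$$m(t)=\|x_t-c\|_2^2,\qquad \delta(t)=\tau(sx_t)/t,\qquad t_0=\max\{t\ge0:c+ts\succeq0\}.$$
These quantities depend only on $\nu$. For example, $t_0=\mu/2$ when $\nu$ is a point mass. We often omit the argument $t$.

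**Lemma 2.3**

(a) *The functions $m$ and $\delta$ are continuous, $m$ is strictly increasing, and $0<\delta\le2\mu/t$. If $t_0>0$, then $\delta(t_0)=1$.*

(b) *For $t>t_0$ we have $\delta t^2-m=\tau(cz_t)>0$, $\delta<1$ and $m>\delta^2t^2$.*

**Proof.** Projections are nonexpansive, which gives continuity. Taking $x=c$ in (3) gives $\delta t^2-m=\tau(cz_t)\ge0$.

(a) Let $t<t'$, $e=x_{t'}-x_t$ and $A=\langle x_t-c,e\rangle$. Applying (3) at $t$ and at $t'$ gives
$$t\langle s,e\rangle\le A,\qquad t'\langle s,e\rangle\ge A+\|e\|_2^2.$$
Hence $A\ge0$ and $m(t')-m(t)=2A+\|e\|_2^2\ge\|e\|_2^2$.

Suppose that $e=0$. The identities $(y_t-x_t-a_t)x_t=0$ at $t$ and $t'$ then give $((t'-t)s-a_{t'}+a_t)x_t=0$. Since $s$ has no eigenvalues, $x_t=0$, which is impossible. So $m$ is strictly increasing. In particular $m>0$, and therefore $\delta>0$.

The upper bound on $\delta$ follows from $s\preceq2$. At $t=t_0>0$ we have $x_t=y_t$, so $\delta=1$.

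(b) For $t>t_0$ we have $z_t\neq0$, since otherwise $a_t=0$ and $y_t=x_t\succeq0$. Suppose that $\tau(cz_t)=0$. Then $cz_t=z_tc=0$. As $z_t$ commutes with $y_t$, it commutes with $s$.

Choose a unitary function $U$ of $s$ with $\tau(U^k)=0$ for all $k\ne0$. Then $\tau(z_tU^kcU^{-k})=0$ for all $k$. By freeness, the elements $U^k(c-\mu)U^{-k}$ are mutually orthogonal. They have equal norms, so they tend weakly to zero. It follows that $\mu\tau(z_t)=0$, a contradiction.

The Cauchy–Schwarz inequality now gives $\delta^2t^2\le m<\delta t^2$, so $\delta<1$. If $m=\delta^2t^2$, then $x_t=c+\delta ts$ and $z_t=a_t-(1-\delta)ts$. This $z_t$ has trivial kernel, which contradicts $z_tx_t=0$. $\square$

### 2.3 The Effective Noise Equation

For $t>t_0$ define
$$r(t)=\frac{m-\delta^2t^2}{(1-\delta)^2},\qquad\text{so that}\qquad 0<r<\frac{\delta t^2}{1-\delta}.$$
For a function $u=u(\omega)$ with values in $[0,1]$ and $\mathbb Eu=\delta(t)$, put
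$$J_t(u)=\frac{\mathbb E[u^2(v+r)]}{\delta^2}-r-t^2=\frac{\mathbb E[u^2v]+r\operatorname{Var}u}{\delta^2}-t^2.\tag{4}$$
Given a rule $w$, let $\lambda=\lambda(t)>0$ be the unique solution of $\mathbb E[w/(w+\lambda)]=\delta(t)$. Define
$$\Phi_w(t)=J_t\Big(\frac w{w+\lambda}\Big).$$

**Lemma 2.4** *If $\sigma>t_0$, then $\Phi_w$ is continuous on $(t_0,\infty)$, is positive near $t_0$, and tends to $-\infty$ as $t\to\infty$.*

**Proof.** Continuity is clear. Let $u=w/(w+\lambda)$ and $\varrho=w_+/w_-$. Both $u/\delta$ and $(1-u)/(1-\delta)$ lie in $[1/\varrho,\varrho]$.

If $t_0=0$, then $\Phi_w\ge\sigma^2/\varrho^2-t^2$. If $t_0>0$, then $\delta\to1$ and $u\to1$ uniformly as $t\downarrow t_0$, so $\liminf\Phi_w\ge\sigma^2-t_0^2>0$. Finally, $\Phi_w\le\varrho^2(\sigma^2+r)-t^2$, and $r=O(t)$ as $t\to\infty$ by Lemma 2.3(a). $\square$

## 3 A Calculus for Hadamard Products and Spectral Functions

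Order the entries of $\Lambda$ increasingly. After enlarging the probability space, let $\zeta_1\le\dots\le\zeta_n$ be the eigenvalues of an independent GOE matrix with off-diagonal variance $1/n$. Then $W=O\operatorname{diag}(\zeta)O^T$ is again a GOE matrix. With $g_{ij}=\sqrt n\,W_{ij}$, the triples
$$\xi_{ij}=\xi_{ji}=(g_{ij},\omega_{ij},\varepsilon_{ij}),\qquad i<j,$$
are i.i.d. copies of $\xi=(g,\omega,\varepsilon)$, where $g$ is standard normal and independent of $(\omega,\varepsilon)$.

### 3.1 Diagrams and Their Products

A *label* is a bounded function of $\xi$ with mean zero. A *diagram* $\alpha$ is a finite simple graph $(V_\alpha,E_\alpha)$ with a label $\phi_e$ on each edge and with two roots $\partial_-\alpha$ and $\partial_+\alpha$. The roots may coincide, and only roots may be isolated. The matrix of $\alpha$ is
$$M_\alpha(i,j)=n^{-(|V_\alpha|-1)/2}\sum_\iota\ \prod_{e\in E_\alpha}\phi_e(\xi_{\iota(e)}),$$
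where $\iota$ runs over the injections $V_\alpha\to\{1,\dots,n\}$ that send the roots to $i$ and $j$. Exchanging the roots gives a diagram $\alpha^T$ with matrix $M_\alpha^T$.

For diagrams $\alpha,\alpha'$ we have
$$\lim_{n\to\infty}\mathbb E\langle M_\alpha,M_{\alpha'}\rangle=\langle\alpha,\alpha'\rangle:=\sum_\pi\prod_{e\in E_\alpha}\mathbb E[\phi_e\phi'_{\pi(e)}],\tag{5}$$
where $\pi$ runs over the root-preserving graph isomorphisms. Indeed, the labels are centered, so a pair of injections contributes only if the two edge sets have the same image. The two vertex sets then have the same image too. Each $\pi$ arises from $n^{|V_\alpha|}(1+o(1))$ pairs, which cancels the normalization.

A *block* is a connected diagram with distinct roots and no cut vertex. A single edge is a block. A *chain* $\beta_1\cdots\beta_k$ is obtained from blocks by gluing $\partial_+\beta_i$ to $\partial_-\beta_{i+1}$. The empty chain has one vertex, and its matrix is $I$. The cut vertices of a chain are exactly its junctions. Hence chains of different lengths are orthogonal, and
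$$\langle\beta_1\cdots\beta_k,\ \beta'_1\cdots\beta'_k\rangle=\prod_i\langle\beta_i,\beta_i'\rangle.\tag{6}$$

Call a combination of finitely many fixed diagram matrices *negligible* if its coefficients are deterministic and tend to zero. By (5), a negligible combination is $\equiv0$.

**Lemma 3.1** *Let $\alpha$ be a block. Left multiplication by $M_\alpha$ preserves negligibility. For a chain $\beta=\beta_1\cdots\beta_k$,*
$$M_\alpha M_\beta=M_{\alpha\beta_1\cdots\beta_k}+\langle\alpha^T,\beta_1\rangle M_{\beta_2\cdots\beta_k}+\text{negligible},\tag{7}$$
*where the middle term is absent if $k=0$.*

**Proof.** Let $\beta$ first be any diagram. Expand $M_\alpha M_\beta$, and group the terms according to which vertices of $\alpha$ and $\beta$ have the same image. Let $U$ be the set of shared vertices. It contains $\partial_+\alpha=\partial_-\beta$, and we write $|U|=q+1$. The union graph has roots $\partial_-\alpha$ and $\partial_+\beta$.

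On each common edge, split the product of the two labels into its mean and a centered part. Expand, and erase the edges on which the mean is chosen. Let $V_0$ be the set of non-root vertices that are now isolated. A vertex outside $U$ loses no edge, so $V_0\subseteq U$. Summing over the images of $V_0$ leaves a diagram matrix. Its coefficient is the product of the chosen means times
$$n^{(|V_0|-q)/2}\,(1+O(1/n)).$$

Every neighbor of a vertex of $V_0$, in $\alpha$ or in $\beta$, lies in $U$. If $V_0=U$, the connectedness of $\alpha$ would put the root $\partial_-\alpha$ in $V_0$, which is impossible. So $|V_0|\le q$ and all coefficients are bounded. This proves the first claim.

Now let $\beta$ be a chain. Only the terms with $|V_0|=q$ are not negligible. The case $q=0$ gives the first term of (7).

Let $q\ge1$ and $U=V_0\cup\{p\}$. The set $V_0$ is nonempty and closed under adjacency in the connected graph $\alpha-p$. So $V_0=V_\alpha\setminus\{p\}$ and $p=\partial_-\alpha$. All edges of $\alpha$ are therefore common and erased, as are all edges of $\beta$ that meet $V_0$.

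It follows that $V_0$ is the component of $\beta-p$ containing $\partial_-\beta$, and that it omits $\partial_+\beta$. Thus $p=\partial_+\beta_j$ for some $j$, and $\alpha^T$ is identified with $\beta_1\cdots\beta_j$. Since $\alpha$ has no cut vertex, $j=1$. Summing over these identifications gives the middle term of (7). $\square$

### 3.2 The Fock Space Representation

Let $\mathfrak B$ be the real Hilbert space obtained from the span of the blocks, with the form (5), by removing null vectors and completing. Let $\mathfrak B_s$ be the subspace fixed by transposition. The single edge with label $\phi$ is denoted $[\phi]$. By continuity, $[\phi]\in\mathfrak B_s$ is defined for every centered square-integrable $\phi$. Put $b_0=[g]$ and
$$\mathfrak F=\mathbb R\Omega\oplus\bigoplus_{k\ge1}\mathfrak B^{\otimes k}.$$

Random matrix sequences that are bounded in mean square, taken modulo $\equiv$, form a Banach space under $[\![\cdot]\!]$. Indeed, this space is the quotient of an $\ell^\infty$-sum of $L^2$ spaces by their $c_0$-sum. By (5) and (6), the map $\beta_1\otimes\dots\otimes\beta_k\mapsto M_{\beta_1\cdots\beta_k}$ extends to a linear isometry $M$ from $\mathfrak F$ into this space. It satisfies
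$$M(\Omega)=I,\qquad \mathbb E|M(h)|^2\to\|h\|_2^2,\qquad \operatorname{Diag}M(h)\equiv\langle h,\Omega\rangle I.\tag{8}$$
The last property holds because a nonempty chain has distinct roots. Note that $M(b_0)\equiv W$ and $M([\varepsilon])\equiv N$.

For $b\in\mathfrak B_s$ let $\ell(b)h=b\otimes h$ and $s(b)=\ell(b)+\ell(b)^*$. Let $\mathfrak A$ be the real von Neumann algebra generated by the operators $s(b)$. We use Voiculescu's theorem [15, Sec. 2.6]: $\tau(x)=\langle x\Omega,\Omega\rangle$ is a faithful trace on $\mathfrak A$, each $s(b)$ is semicircular with variance $\|b\|_2^2$, and orthogonal vectors give free operators. We identify $x\in\mathfrak A$ with $x\Omega\in\mathfrak F$, so that $s(b)$ is identified with $b$.

We also use the standard bound
$$\|\varphi(y)-\varphi(y')\|_2\le\operatorname{Lip}(\varphi)\,\|y-y'\|_2.\tag{9}$$
It holds for self-adjoint elements of any tracial algebra, and in particular for symmetric matrices.

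**Proposition 3.2** *Let $y\in\mathfrak A$ be self-adjoint. Then $M(y)$ has a symmetric representative $Y$. For any such $Y$ and any Lipschitz function $\varphi$, we have $\varphi(Y)\equiv M(\varphi(y))$. The spectral distribution of $Y$ converges weakly in probability to the law of $y$.*

**Proof.** Let $b_1,\dots,b_k$ be finite symmetric combinations of blocks, with matrices $S_1,\dots,S_k$. Formula (7) says that $S_i$ acts on chains as $s(b_i)$ does, up to negligible terms, and these terms stay negligible under further multiplication. Hence, for every real noncommutative polynomial $P$,
$$P(S_1,\dots,S_k)\equiv M\big(P(s(b_1),\dots,s(b_k))\big).$$

Suppose that $P$ is self-adjoint, and call its two evaluations $Y$ and $y$. Then $p(Y)\equiv M(p(y))$ for every univariate polynomial $p$. By (8), all moments of the expected spectral distribution of $Y$ converge to those of $y$. The law of $y$ has compact support, so
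$$[\![\varphi(Y)-p(Y)]\!]=\|\varphi(y)-p(y)\|_2.$$
By the Weierstrass theorem this can be made arbitrarily small. Thus $\varphi(Y)\equiv M(\varphi(y))$.

Such elements $y$ are $\|\cdot\|_2$-dense in the self-adjoint part of $\mathfrak A$, and (9) extends the conclusion to all $y$ and all symmetric representatives. Finally, (8) gives $n^{-1}\operatorname{tr}\varphi(Y)\to\tau(\varphi(y))$ in mean square. $\square$

Let $\varphi_0$ be the nondecreasing function that transports the semicircle law to $\nu$. From now on take $c=\varphi_0(s(b_0))$. For bounded Lipschitz $\varphi$, Wigner's theorem and the convergence of quantile functions give
$$\mathbb E|O\Lambda O^T-\varphi(W)|^2=\mathbb E\,\frac1n\sum_i(\Lambda_{ii}-\varphi(\zeta_i))^2\ \longrightarrow\ \|c-\varphi(s(b_0))\|_2^2.$$
The right side can be made arbitrarily small. By Proposition 3.2,
$$B\equiv M(c).\tag{10}$$

It remains to represent Hadamard products. Put
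$$\mathfrak D=\mathbb Rb_0\oplus\bigoplus_{k\ge2}\mathfrak B^{\otimes k}.$$
This space is orthogonal to $[\psi]$ for every centered square-integrable function $\psi(\omega,\varepsilon)$.

**Lemma 3.3** *Let $f=f(\omega)$ be bounded and centered. There is a linear map $T_f:\mathfrak D\to\mathfrak B$ such that*
$$M(T_fh)\equiv f\circ M(h),\qquad \|T_fh\|_2^2=\mathbb E[f^2]\,\|h\|_2^2.$$
*Its range is orthogonal to $b_0$ and to every $[\psi(\omega,\varepsilon)]$.*

**Proof.** Put $T_fb_0=[fg]$. In a chain of at least two blocks the roots are not adjacent. Joining them by an edge labelled $f$ produces a block, which we take as the image of the chain. The matrix identity holds by the definition of $M_\alpha$.

A root-preserving isomorphism between two such blocks matches the added edges and restricts to an isomorphism of the chains. So (5) gives the norm identity. These blocks have at least three vertices and are therefore orthogonal to all single edges. Finally, $\mathbb E[fg^2]=0$ and $\mathbb E[fg\psi]=0$. $\square$

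## 4 The Limit of the H-Weighted Solution

### 4.1 An Approximate KKT Point

The next result solves the optimality conditions of (1) up to $\equiv$. Weights do not appear in its statement, which will allow us to treat infinite weights in Section 5.

**Proposition 4.1** *Let $t>t_0$. Let $u=u(\omega)\in[0,1]$ satisfy $\mathbb Eu=\delta$, $J_t(u)=0$ and $\mathbb P(0<u<1)>0$. Put $\gamma=\delta/(1-\delta)$ and $a=a_t$. There are random symmetric matrices $X,Z,R$ with the following properties.*

(a) *$X,Z\succeq0$, $XZ=0$, and their spectral norms are bounded by a constant. Their spectral distributions converge in probability to the laws of $x_t$ and $z_t$. Moreover, $\operatorname{Diag}X\equiv\mu I$ and $\mathbb E|X-B|^2\to m(t)$.*

(b) *$X-B-N\equiv(1-u)\circ R$ and $\gamma(Z-aI)\equiv u\circ R$.*

(c) *$\mathbb E|\chi\circ R|^2\to\mathbb E[\chi^2(v+r)]$ for every bounded function $\chi(\omega)$.*

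**Proof.** Let $\Sigma$ be the set of unit vectors in $\mathfrak B_s$ orthogonal to $b_0$. It is complete and contains $[\varepsilon]/\sigma$. For $b\in\Sigma$, the pair $(c,s(b))$ is distributed as the pair $(c,s)$ of Section 2.2. Put
$$x(b)=(c+ts(b)-a)_+,\qquad d(b)=x(b)-c-\delta t\,b.$$

The vector $x(b)$ lies in the Fock space over the span of $b_0$ and $b$. Its coefficients along $\Omega$ and $b$ are $\mu$ and $\delta t$, while those of $c$ are $\mu$ and $0$. Hence
$$d(b)\in\mathfrak D,\qquad \|d(b)\|_2^2=m-\delta^2t^2=(1-\delta)^2r.$$
Let $f=(\delta-u)/(\delta(1-\delta))$, which is bounded and centered, and define
$$\Psi(b)=t^{-1}\big([u\varepsilon/\delta]+T_f\,d(b)\big).$$

We first check that $\Psi$ maps $\Sigma$ into itself. The class $M(d(b))$ has a symmetric representative, hence so has $M(T_fd(b))$. Since $M$ is injective, $\Psi(b)\in\mathfrak B_s$. By Lemma 3.3, $\Psi(b)\perp b_0$ and
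$$t^2\|\Psi(b)\|_2^2=\frac{\mathbb E[u^2v]+r\operatorname{Var}u}{\delta^2}=t^2,$$
where the last equality is $J_t(u)=0$.

Next we show that $\Psi$ is a contraction. Let $b,b'\in\Sigma$ and $e=x(b)-x(b')$. The component of $e$ in $\mathfrak B\ominus\mathbb Rb_0$ is $\delta t(b-b')$. The projection onto the positive cone is firmly nonexpansive, so
$$\|e\|_2^2\le\langle e,\;t(b-b')\rangle=\delta t^2\|b-b'\|_2^2.$$
Therefore
$$\|d(b)-d(b')\|_2^2=\|e\|_2^2-\delta^2t^2\|b-b'\|_2^2\le\delta(1-\delta)t^2\|b-b'\|_2^2,$$
and Lemma 3.3 gives
$$\|\Psi(b)-\Psi(b')\|_2^2\le\frac{\operatorname{Var}u}{\delta(1-\delta)}\,\|b-b'\|_2^2.$$
Since $\delta(1-\delta)-\operatorname{Var}u=\mathbb E[u(1-u)]>0$, the map $\Psi$ has a fixed point $b$.

Let $S$ be a symmetric representative of $M(b)$, and put $Y=B+tS$. Choose a constant $K_0$ exceeding the operator norm of $y_t-a$. Obtain $X$ and $Z$ by applying to $Y$ the functions
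$$\eta\mapsto\min\{(\eta-a)_+,K_0\}\qquad\text{and}\qquad\eta\mapsto\min\{(a-\eta)_+,K_0\}.$$
Proposition 3.2, (8) and (10) give (a). They also give $X-Y\equiv Z-aI$.

Put $D=X-B-\delta tS\equiv M(d(b))$ and $R=D/(1-\delta)-N$. The fixed point equation reads
$$tS\equiv(u/\delta)\circ N+f\circ D.$$
Since $\operatorname{Diag}D\equiv0$, substituting it gives
$$X-B-N=D+\delta tS-N\equiv(1-u)\circ R,$$
$$Z-aI\equiv D-(1-\delta)tS\equiv\gamma^{-1}\,u\circ R.$$
This is (b).

For (c), write $\bar\chi=\mathbb E\chi$. Then $\chi\circ R$ represents the vector
$$\frac{\bar\chi\,d(b)}{1-\delta}+\frac{T_{\chi-\bar\chi}\,d(b)}{1-\delta}-[\chi\varepsilon].$$
Its three terms are orthogonal, with squared norms $\bar\chi^2r$, $r\operatorname{Var}\chi$ and $\mathbb E[\chi^2v]$. $\square$

### 4.2 Convergence Analysis

**Lemma 4.2** *In the setting of Proposition 4.1, let $w$ be any rule and let $\lambda>0$ be any number. The solution of (1) satisfies*
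$$[\![\overline X-L-X]\!]^2\le\frac1{w_-}\,\mathbb E\Big[\frac{(\lambda u-w(1-u))^2}{w}\,(v+r)\Big].$$

**Proof.** We first correct the diagonal of $X$. Let $\Xi$ be the diagonal matrix with $\Xi_{ii}=\min\{1,(B_{ii}/X_{ii})^{1/2}\}$, taken to be $1$ if $X_{ii}=0$. Put
$$X'=\Xi X\Xi+\operatorname{diag}\big((B_{ii}-X_{ii})_+\big).$$
Then $X'\succeq0$ and $\operatorname{Diag}X'=\operatorname{Diag}B$. So $\widehat X=L+X'$ is a correlation matrix. Both $\operatorname{Diag}X$ and $\operatorname{Diag}B$ are $\equiv\mu I$ with $\mu>0$, so $\Xi\equiv I$. As $X$ has bounded spectral norm, $X'\equiv X$.

Let $P$ be the orthogonal projector onto $\ker L$, and put $Z'=PZP$. Then $Z'\succeq0$ and $Z'L=0$. Also $Z'\equiv Z$, because $L$ has rank $o(n)$ and $Z$ has bounded spectral norm. Since $XZ=0$, it follows that $\mathbb E\langle Z',X'\rangle\to0$.

The matrix $\Delta=\overline X-\widehat X$ has zero diagonal. The optimality of $\overline X$ and the inequality $\langle Z',\overline X\rangle\ge0$ give
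$$\langle w\circ(\overline X-G),\Delta\rangle\le0,\qquad \langle Z'-aI,\Delta\rangle\ge-\langle Z',X'\rangle.$$
Put $Q=\lambda\gamma(Z'-aI)-w\circ(\widehat X-G)$. The two inequalities combine to
$$|w^{1/2}\circ\Delta|^2\le\langle Q,\Delta\rangle+\lambda\gamma\langle Z',X'\rangle.$$
By Young's inequality,
$$|w^{1/2}\circ\Delta|^2\le|w^{-1/2}\circ Q|^2+2\lambda\gamma\langle Z',X'\rangle.$$
Proposition 4.1(b) gives $Q\equiv(\lambda u-w(1-u))\circ R$. Now take expectations and apply Proposition 4.1(c). $\square$

**Theorem 4.3** *Let Assumptions 2.1 and 2.2 hold with $\sigma>t_0$, and let $w$ be a rule. Then $\Phi_w$ has exactly one zero $t_w$ in $(t_0,\infty)$. With all quantities evaluated at $t=t_w$, and with $u=w/(w+\lambda)$, the following hold as $n\to\infty$.*

(i) *$n^{-1}\mathbb E\|\overline X-C\|^2\to m(t)$.*

(ii) *The spectral distribution of $\overline X$ converges weakly in probability to the law of $x_t$.*

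(iii) *$n^{-1}\operatorname{rank}\overline X\to\tau(\mathbf 1_{\{y_t>a_t\}})$ in probability.*

(iv) *$n^{-1}\mathbb E\|H\circ(\overline X-G)\|^2\to\mathbb E[w(1-u)^2(v+r)]$.*

**Proof.** By Lemma 2.4, $\Phi_w$ has a zero. Let $t$ be any zero, and apply Proposition 4.1 with $u=w/(w+\lambda)$. Since $\lambda u=w(1-u)$, Lemma 4.2 gives $\overline X-L\equiv X$. Hence
$$\overline X-C\equiv X-B,\qquad \overline X-G\equiv(1-u)\circ R.$$
This proves (i) and (iv). It also proves (ii), because a perturbation of rank $o(n)$ does not change a limiting spectral distribution. The left side of (i) does not depend on the choice of $t$, and $m$ is strictly increasing. So the zero is unique.

For (iii), put $\Gamma=w\circ(\overline X-G)$. Then $\Gamma\equiv\lambda\gamma(Z-aI)$. Problem (1) satisfies Slater's condition, so its KKT conditions give
$$\Gamma=\overline Z+\operatorname{diag}(\bar y),\qquad \overline Z\succeq0,\qquad \overline Z\,\overline X=0.$$
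With $P$ as in Lemma 4.2, we have $\overline XP=(\overline X-L)P\equiv X$, and
$$(\Gamma\overline XP)_{ii}=\bar y_i\,(\overline XP)_{ii}.$$
Since $(Z-aI)X=-aX$, the Cauchy–Schwarz inequality shows that the averages over $i$ of
$$\mathbb E\big|(\Gamma\overline XP)_{ii}+\lambda\gamma a\mu\big|\qquad\text{and}\qquad\mathbb E\big|(\overline XP)_{ii}-\mu\big|$$
tend to zero. Thus, for each $\eta>0$, the proportion of indices with $|\bar y_i+\lambda\gamma a|>\eta$ tends to zero in probability.

So $\overline Z-\lambda\gamma Z$ is the sum of a sequence $\equiv0$, a matrix of spectral norm at most $\eta$, and a matrix whose relative rank tends to zero in probability. The spectral distribution of $\overline Z$ therefore converges to the law of $\lambda\gamma z_t$.

It follows that the relative ranks of $\overline X$ and $\overline Z$ are asymptotically at least $\tau(\mathbf 1_{\{y_t>a\}})$ and $\tau(\mathbf 1_{\{y_t<a\}})$, respectively. These two numbers add up to one, because $y_t$ has no atoms. The two ranks add up to at most $n$. This proves (iii). $\square$

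We add three remarks.

(i) For constant $w$ we have $u=\delta$, and (4) gives $t_w=\sigma$. So the limits in parts (i)–(iii) of the theorem are those of the equally weighted problem with noise level $t_w$.

(ii) If $v$ is constant and $w$ is not, then $\mathbb Eu^2>\delta^2$, and (4) gives $t_w>\sigma$. Random weights that are independent of the noise therefore strictly increase the limiting error.

(iii) If $\sigma\le t_0$, then $G-L$ represents the positive operator $c+s([\varepsilon])$. Truncating its spectrum and correcting the diagonal as in Lemma 4.2 gives a correlation matrix $\widehat X\equiv G$. Hence $\overline X\equiv G$ for every rule, and the weights have no asymptotic effect.

## 5 The Optimal Weights

Let $\mathcal R(w)=m(t_w)$ be the limiting error of a rule. Since $m$ is increasing, we wish to minimize $t_w$.

For $t>t_0$, let $\kappa=\kappa(t)>0$ be the unique number for which
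$$u_t=\min\Big\{1,\frac{\kappa}{v+r}\Big\}\qquad\text{has mean }\delta(t),$$
and put $\Phi_*(t)=J_t(u_t)$. For each $\omega$, the value $u_t$ is the unique minimizer of $u^2(v+r)-2\kappa u$ over $[0,1]$. Consequently, every $u\in[0,1]$ with mean $\delta$ satisfies
$$J_t(u)\ge\Phi_*(t),\qquad\text{with equality only if }u=u_t\text{ almost surely}.\tag{11}$$

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold with $\sigma>t_0$, and suppose that $v$ takes values in a compact subset of $(0,\infty)$. Then $\Phi_*$ has exactly one zero $t_*$ in $(t_0,\infty)$. Evaluate all quantities at $t_*$, and put $\theta=\kappa-r$.*

(i) *$\theta\ge\tau(cz_{t_*})/(1-\delta)>0$.*

(ii) *The infimum of $\mathcal R$ over all rules is $m(t_*)$. The rules*
$$w_K=\min\Big\{K,\frac{\kappa}{(v-\theta)_+}\Big\},$$
*with $\kappa/0=\infty$, satisfy $\mathcal R(w_K)=m(t_*)+O(K^{-1/2})$ as $K\to\infty$.*

(iii) *A rule $w$ attains the infimum if and only if $v>\theta$ almost surely and $w$ is almost surely a constant multiple of $1/(v-\theta)$.*

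*In particular, $\mathcal R(1/v)>m(t_*)$ unless $v$ is constant.*

**Proof.** Let $v\in[v_-,v_+]$ with $v_->0$. The function $\Phi_*$ is continuous, and it is positive near $t_0$. Indeed, if $t_0=0$, then Jensen's inequality gives $\Phi_*\ge v_--t^2$. If $t_0>0$, then
$$\Phi_*\ge\sigma^2-2v_+(1-\delta)-t^2\ \longrightarrow\ \sigma^2-t_0^2>0\qquad\text{as }t\downarrow t_0.$$
By (11), $\Phi_*\le\Phi_w$ for every rule. So $\Phi_*$ has a smallest zero $t_*$, and $t_*\le t_w$ for every rule. Put $u=u_{t_*}$.

(i) Since $u(v+r)\le\kappa$, the equation $J_{t_*}(u)=0$ gives
$$\delta^2(t_*^2+r)=\mathbb E[u^2(v+r)]\le\kappa\delta.$$
Hence, by Lemma 2.3(b),
$$\theta\ge\delta t_*^2-(1-\delta)r=\frac{\delta t_*^2-m}{1-\delta}=\frac{\tau(cz_{t_*})}{1-\delta}>0.$$

(ii) We have $u>0$ and $\mathbb Eu<1$, so Proposition 4.1 applies. Also
$$\frac u{1-u}=\frac\kappa{(v-\theta)_+}.\tag{12}$$
Since $\mathbb Eu<1$, we have $v_+>\theta$. Thus $w_K\ge\kappa/(v_+-\theta)$ for all large $K$.

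Apply Lemma 4.2 with $w=w_K$ and $\lambda=1$. The quantity $u-w_K(1-u)$ vanishes where $w_K<K$, and it lies in $[0,1]$ where $w_K=K$. Therefore
$$[\![\overline X-L-X]\!]^2\le\frac{(v_+-\theta)(\sigma^2+r)}{\kappa K}.$$
Together with Proposition 4.1(a), this gives $\mathcal R(w_K)=m(t_*)+O(K^{-1/2})$. Since $t_*\le t_w$ for every rule, (ii) follows.

In particular $t_{w_K}\to t_*$. By Lemma 2.4 and Theorem 4.3, $\Phi_w<0$ to the right of $t_w$. So for any $t>t_*$ and all large $K$ we have $\Phi_*(t)\le\Phi_{w_K}(t)<0$. This proves that the zero of $\Phi_*$ is unique.

(iii) A rule attains the infimum exactly when $t_w=t_*$, that is, when $\Phi_w(t_*)=0$. By (11), this means $w/(w+\lambda)=u$ almost surely. By (12), this is the stated condition.

Finally, $1/v$ is a constant multiple of $1/(v-\theta)$ only if $\theta/v$ is constant. Since $\theta>0$, this forces $v$ to be constant. $\square$

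The proof shows where Aitken's rule fails. For a projection onto an affine space, the error $x_t-c$ is orthogonal to the residual $y_t-x_t$, so that $m=\delta t^2$. For the semidefinite constraint their inner product is $\tau(cz_t)$, which is strictly positive. When $v>\theta$ almost surely, equality holds in (i), and the shift $\theta$ is exactly this inner product divided by $1-\delta$.

**Example 5.2** *Let $C=I$, so that $c=1$ and $t_0=1/2$. Put $t=3\pi/4$. Since $\tau(s_+)=4/(3\pi)$, we have $a_t=1$ and $x_t=ts_+$. Hence*
$$\delta=\tfrac12,\qquad m=\tfrac12t^2-1,\qquad r=t^2-4.$$
*Let $v=1$ with probability $1/4$, and let $v=2t^2+1\approx12.1$ with probability $3/4$. With $\kappa=t^2-1$, the function $u_t$ takes the values $1$ and $1/3$ on these two events, and its mean is $1/2$. Moreover,*
$$\mathbb E[u_t^2(v+r)]=\frac{t^2-3}4+\frac{t^2-1}4=\delta^2(t^2+r).$$
*So $t_*=3\pi/4$ and $\theta=3$, and the infimum of the limiting error is $9\pi^2/32-1$. Inverse variances weight the two classes of entries in a ratio of about $12:1$. By Theorem 5.1 no finite ratio is optimal, and the infimum is approached as the ratio tends to infinity. The more accurate quarter of the entries should in effect be left unchanged, although their noise level is twice the threshold $t_0$.*

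## 6 Conclusion

Under Assumptions 2.1 and 2.2, one scalar equation determines the limiting error, spectrum, rank and optimal value of problem (1). For variances bounded away from zero and infinity, minimizing its root gives the shifted inverse-variance rule (2). The shift is strictly positive whenever the noise exceeds the level $t_0$.

The optimality holds among entrywise rules for problem (1), and not among all estimators of $C$. The shift depends on the limiting spectrum $\nu$. We have not estimated the size of the gain over inverse variances or the rate of convergence in $n$. The proof also relies on the orthogonal invariance of $B$ and, in Lemma 4.2, on a positive lower bound for the weights. The zero weights discussed in [12, Sec. 2.2] are therefore not covered.

## References

[1] K. Ahn, D. Medarametla, and A. Potechin, *Graph matrices: norm bounds and applications*, arXiv:1604.03423.

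[2] A.C. Aitken, *On least squares and linear combination of observations*, Proc. Roy. Soc. Edinburgh 55 (1935), pp. 42–48.

[3] P. Biane, *On the free convolution with a semi-circular distribution*, Indiana Univ. Math. J. 46 (1997), pp. 705–718.

[4] C. Gerbelot, A. Abbara, and F. Krzakala, *Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices*, Proc. Conference on Learning Theory, 2020.

[5] P.R. Hansen, *Correlation matrices in high dimensions: volume, spectrum, and extremes*, arXiv:2608.04162.

[6] Z. He, Q. Chen, J. Ma, H. Zhang, and X. Yuan, *Extensive-rank matrix denoising under i.i.d. non-Gaussian noise*, arXiv:2611.29179.

[7] N.J. Higham, *Computing the nearest correlation matrix – a problem from finance*, IMA J. Numer. Anal. 22 (2002), pp. 329–343.

[8] D. Hong, J.A. Fessler, and L. Balzano, *Optimally weighted PCA for high-dimensional heteroscedastic data*, arXiv:1810.12862.

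[9] C. Jones and L. Pesenti, *Fourier analysis of iterative algorithms*, arXiv:2404.07881.

[10] J. Ma and L. Ping, *Orthogonal AMP*, IEEE Access 5 (2017), pp. 2020–2033.

[11] A. Potechin and J. Xu, *Sharp Lovász-theta bounds on random graphs*, arXiv:2609.30064.

[12] H.-D. Qi and D.F. Sun, *An augmented Lagrangian dual approach for the H-weighted nearest correlation matrix problem*, manuscript, March 3, 2008; published in IMA J. Numer. Anal. 31 (2011), pp. 491–511.

[13] S. Rangan, P. Schniter, and A.K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inform. Theory 65 (2019), pp. 6664–6684.

[14] T.L. Scholten and R. Blume-Kohout, *Behavior of the maximum likelihood in quantum state tomography*, New J. Phys. 20 (2018), 023050.

[15] D.V. Voiculescu, K.J. Dykema, and A. Nica, *Free Random Variables*, CRM Monograph Series 1, American Mathematical Society, Providence, 1992.
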